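\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\def\Ex{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\lLR{\mathrm{logLR}_n}
\def\Iapp{\mathcal{I}_{app}}
\def\Japp{\mathcal{J}_{app}}
\def\lmax{\ell_{max}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{A short proof of optimal detection for the penalized scan and the
condensed average likelihood ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rivera and Walther~(2013) showed that three penalized scans and the condensed
average likelihood ratio detect a bump in a density at the optimal threshold
on all scales. We give a short and self-contained proof of their theorem.
Under the null hypothesis, Doob's two maximal inequalities, applied to one
mixture of likelihood ratios, control all intervals at once, and the penalty
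appears as the mass that the mixture assigns to a scale. This replaces the
Hungarian construction, the chaining argument and the union bounds of the
original proof. Under the alternative, conditioning on two counts reduces the
treatment of the data-dependent intervals to the mean and the variance of a
beta distribution.
\end{abstract}

\noindent\textbf{Keywords and phrases.} Average likelihood ratio, Doob's
inequality, method of mixtures, penalized scan.

\section{Introduction and overview of results}

Let $F_0$ be a known distribution on the line with density $f_0$, and let
$X_1,\ldots,X_n$ be i.i.d.\ from the distribution $F=F_{r,I}$ with density
\begin{equation}\label{model}
f(x)=\frac{r1(x\in I)+1(x\notin I)}{rF_0(I)+F_0(I^c)}\,f_0(x).
\end{equation}
Neither the factor $r$ nor the interval $I$ is known, and the task is to test
$H_0:r=1$ against $r>1$. A Poisson process whose intensity is elevated on $I$
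leads to (\ref{model}) after conditioning on the number of points, see
Loader~(1991).

Rivera and Walther~(2013) prove that four tests based on local likelihood
ratios attain the detection threshold for this problem. Much of their work
goes into the null distribution of the penalized scan over all intervals, on
which their analysis of the average likelihood ratio also rests. They treat
short intervals with a tail bound for the beta distribution. For long
intervals they pass to a Brownian bridge by the Hungarian construction and
then apply the chaining theorem of D\"umbgen and Spokoiny~(2001). Later work
on related statistics likewise uses Gaussian approximation, as in Frick, Munk
and Sieling~(2014) and K\"onig, Munk and Werner~(2020), or works with a sparse
collection of intervals, as in Li, Munk, Sieling and Walther~(2020) and in the
Bonferroni scan of Walther and Perry~(2022). We know of no later proof of the
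full theorem.

The proof given here has two main steps. The first is a finite sample maximal
inequality, Proposition~\ref{maximal}. For a fixed alternative rate of the
spacings, the likelihood ratio maximized over the left endpoint of the
interval is a submartingale in the right endpoint. A mixture over the rate is
still a submartingale, and Doob's $L\log L$ inequality bounds its mean. The
resulting inequality yields bounded critical values for all four tests. The
second step concerns power. Given the numbers of observations to the left of
$I$ and inside $I$, the relevant intervals have nonrandom indices. The
{\sl average} of their standardized lengths has variance at most one, and it
bounds both the scan and the average likelihood ratio from below. Hence no
uniform control over random intervals is needed under the alternative.

The ingredients have precedents. Baron and Malov~(2021, 2025) use the
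submartingale property of the exponentiated CUSUM process to bound false alarm
probabilities when the alternative distribution is known. Applying Doob's
inequalities to one index after the other goes back to Cairoli~(1970), and
mixing likelihood ratios with a barely integrable weight is the method of
Robbins and Siegmund~(1970). For the average likelihood ratio, we take from
Chan and Walther~(2013) and Rivera and Walther~(2013) the ideas of truncating
under $H_0$ and of counting the intervals close to $I$. What we add is the
derivation of the multiscale penalty from one mixed CUSUM process, and the
conditional argument for the power.

Sections~\ref{scan} and~\ref{alr} treat the null distributions,
Section~\ref{opt} states the main theorem, and Section~\ref{proofs} contains
the remaining proofs. Only textbook facts are used without proof.

\section{The penalized scans}\label{scan}

The statistics are those of Rivera and Walther~(2013). They are unchanged by
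the transformation $X\mapsto F_0(X)$, so we take $F_0$ to be uniform on
$[0,1]$. Let $F_n$ be the empirical distribution. Put
\[
\lLR(a,b):=\Bigl(nb\log\frac ba+n(1-b)\log\frac{1-b}{1-a}\Bigr)1(a<b),
\qquad
T(J):=\sqrt{2\,\lLR(F_0(J),F_n(J))}.
\]
Let $\lmax:=\lfloor\log_2(n/\log n)\rfloor$ and $m_\ell:=n2^{-\ell}$ for
$2\le\ell\le\lmax$. Given a spacing $d_\ell$, the {\sl pairs of level $\ell$}
are the integers $1\le j<k\le n$ with
\[
j\equiv k\equiv1\pmod{d_\ell}\qquad\text{and}\qquad m_\ell<k-j\le2m_\ell .
\]
Write $\Japp$ for the set of pairs of all levels when
$d_\ell=\lceil m_\ell/(6\sqrt\ell)\rceil$. With $J_{jk}:=[X_{(j)},X_{(k)}]$
and $J^0_{jk}:=[j/n,k/n]$, the penalized scans are
\begin{align*}
P_n&:=\max_{(j,k)\in\Japp}
 \Bigl(T(J_{jk})-\sqrt{2\log\frac{en^2}{(k-j)(n-k+j)}}\Bigr),\\
P_n^0&:=\max_{(j,k)\in\Japp}
 \Bigl(T(J^0_{jk})-\sqrt{2\log\frac{e}{F_n(J^0_{jk})
 \bigl(1-\min(F_n(J^0_{jk}),\frac12)\bigr)}}\Bigr),
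\end{align*}
and $P_n^{all}$, which is defined as $P_n$ but with the maximum over all pairs
satisfying $\log n\le k-j\le n/2$. Note that $P_n\le P_n^{all}$. Throughout we
write
\[
L(x):=\log\frac{en}{x}\ \ge1\qquad\text{for }0<x\le n .
\]

We first consider a scan of independent spacings. Let $E_1,E_2,\ldots$ be
i.i.d.\ standard exponential and $S_k:=E_1+\cdots+E_k$. For $\theta\ge0$, the
likelihood ratio of rate $e^\theta$ against rate $1$ for $E_{j+1},\ldots,E_k$
is
\[
\Lambda_{jk}(\theta):=\exp\bigl\{(k-j)\theta-(e^\theta-1)(S_k-S_j)\bigr\}.
\]
Set
\[
H_{jk}:=\max_{\theta\ge0}\log\Lambda_{jk}(\theta),\qquad
R_n:=\max_{0\le j<k\le n}\bigl(\sqrt{H_{jk}}-\sqrt{L(k-j)}\bigr)^+ .
\]

\begin{Proposition}\label{maximal}
$\Pr(R_n>14+x)\le e^{-x}$ for all $n\ge1$ and $x>0$.
\end{Proposition}

The proof uses Doob's inequalities (Doob 1953, Ch.~VII.3): a nonnegative
submartingale $Y_0,\ldots,Y_n$ satisfies
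\begin{equation}\label{doob}
x\,\Pr\bigl(\max_kY_k\ge x\bigr)\le\Ex Y_n,\qquad
\Ex\max_kY_k\le\frac{e}{e-1}\bigl(1+\Ex\,Y_n\log^+Y_n\bigr).
\end{equation}
We also use that $\psi(\theta):=\theta-1+e^{-\theta}$ satisfies
$\theta^2/(2+\theta)\le\psi(\theta)\le\theta^2/2$ for $\theta\ge0$. The first
of these inequalities is a rearrangement of $\tanh(\theta/2)\le\theta/2$.

\begin{proof}
{\sl Step 1: a submartingale.} $\Lambda_{jk}(\theta)$ is a product of $k-j$
independent factors with mean one. Put
$W_k(\theta):=\max_{0\le j\le k}\Lambda_{jk}(\theta)$. Then
$W_k\ge W_{k-1}\Lambda_{k-1,k}$, so $(W_k(\theta))_k$ is a submartingale.
Moreover $W_n(\theta)$ is the maximum of the martingale
$(\Lambda_{n-i,n}(\theta))_{0\le i\le n}$, and
$\Ex\Lambda_{0n}\log\Lambda_{0n}=n\psi(\theta)$. Since
$y\log^+y\le y\log y+1/e$, the second inequality in (\ref{doob}) gives
\[
\Ex W_n(\theta)\le\frac e{e-1}\Bigl(1+\frac1e+\frac{n\theta^2}2\Bigr)
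\le3+n\theta^2 .
\]
Therefore the submartingale
\[
V_k:=\int_0^\infty\frac{W_k(t/\sqrt n)}{(3+t)^3\log^2(3+t)}\,dt
\quad\text{has}\quad
\Ex V_n\le\int_0^\infty\frac{dt}{(3+t)\log^2(3+t)}=\frac1{\log3}<1 .
\]
By the first inequality in (\ref{doob}), $V^*:=\max_{k\le n}V_k$ satisfies
$\Pr(V^*\ge e^x)\le e^{-x}$.

{\sl Step 2: the likelihood ratio near its maximum.} Fix $j<k$ with
$H:=H_{jk}>0$, and write $m:=k-j$. The maximizer is
$\hat\theta=\log\bigl(m/(S_k-S_j)\bigr)>0$, and
\[
H=m\psi(\hat\theta),\qquad
\log\Lambda_{jk}(\hat\theta+v)=H-m(e^v-1-v).
\]
Put $z:=\sqrt m\,\hat\theta$. The lower bound for $\psi$ gives
$z^2\le2H+zH/\sqrt m$, and $e^v-1-v\le v^2$ on $[0,1]$. Hence
\begin{equation}\label{peak}
z\le\sqrt{2H}+\frac H{\sqrt m},\qquad\text{and}\qquad
\Lambda_{jk}(u/\sqrt m)\ge e^{H-1}\ \text{ for }z\le u\le z+1 .
\end{equation}

{\sl Step 3: reading off the penalty.} Let $L:=L(m)$, $\sigma:=\sqrt{n/m}$ and
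$y:=2H+5$, so that $e\sigma^2=e^L$ and $z+4\le y$. In the integral for $V_k$
keep only $t\in[\sigma z,\sigma(z+1)]$. There $3+t\le\sigma y$ and
$\log(3+t)\le Ly$, so (\ref{peak}) gives
\[
V^*\ge\frac{\sigma e^{H-1}}{(\sigma y)^3(Ly)^2}=\frac{e^{H-L}}{L^2y^5}.
\]
Take logarithms and use $\log v\le\sqrt v$ and $L\ge1$:
\[
H-L\le\log^+V^*+2\sqrt L+5\sqrt{2H+5}
\le(14+\log^+V^*)(\sqrt H+\sqrt L).
\]
Thus $\sqrt H-\sqrt L\le14+\log^+V^*$. This also holds if $H=0$, so
$R_n\le14+\log^+V^*$.
\end{proof}

Conditioning on the sample size increases the log likelihood ratios by at most
$O_p(1)$, see Lemma~\ref{transfer}. This gives:

\begin{Theorem}\label{null}
Under $H_0$, each of $P_n^{all}$, $P_n$ and $P_n^0$ is $O_p(1)$.
\end{Theorem}

\section{The condensed average likelihood ratio}\label{alr}

Write $\Iapp$ for the set of pairs of all levels when
$d_\ell=\lceil\sqrt{m_\ell}\,\ell^{4/5}/\log n\rceil$, and $\Iapp(\ell)$ for
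those of level $\ell$. The condensed average likelihood ratio is
\[
A_n^{cond}:=\frac1{\#\Iapp}\sum_{(j,k)\in\Iapp}
\exp\Bigl\{\lLR\Bigl(X_{(k)}-X_{(j)},\frac{k-j}n\Bigr)\Bigr\}.
\]
By (\ref{peak}), a maximized likelihood ratio is dominated by an integral of
likelihood ratios that have mean one. This leads to:

\begin{Proposition}\label{alrnull}
Under $H_0$, $A_n^{cond}$ is $O_p(1)$.
\end{Proposition}

\section{Optimality}\label{opt}

For a distribution $G$ and an interval $J$ define
\[
\Delta(G,J):=\sqrt n\,\frac{G(J)-F_0(J)}{\sqrt{G(J)}}
-\sqrt{2\log\frac e{G(J)}},
\]
with $\Delta(G,J):=-\infty$ if $G(J)=0$. The detection condition of Rivera and
Walther~(2013) is
\begin{equation}\label{cond}
\Delta(F_{r,I},I)\ge b_n,\qquad\text{where }b_n\to\infty .
\end{equation}
In their notation $b_n=\epsilon_n\sqrt{2\log(e/F_{r,I}(I))}$. We refer to
their Section~4 for the sense in which this threshold cannot be lowered. The
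following is their Theorem~2. Each test rejects when its statistic exceeds the
$(1-\alpha)$-quantile of its null distribution, for a fixed $\alpha\in(0,1)$.

\begin{Theorem}\label{main}
The power of the tests based on $P_n$, $P_n^{all}$ and $A_n^{cond}$ tends to
one uniformly over the alternatives that satisfy (\ref{cond}). The power of
the test based on $P_n^0$ tends to one uniformly over those that also satisfy
$F_0(I)>2^{-\lmax}$.
\end{Theorem}

No upper bound on $r$ or on the size of $I$ is assumed.

\section{Proofs}\label{proofs}

Throughout, $n$ is sufficiently large. The notation $a\asymp b$ means that
$a/b$ lies between two positive universal constants.

\subsection{Preliminary results}

\noindent{\bf 1.} For $a<b$ we have
$\lLR(a,b)=n\int_a^b\frac{b-x}{x(1-x)}\,dx$. So $\lLR(a,b)$ is nonincreasing
in $a$ and nondecreasing in $b$, and for all $a$ and $b>0$
\begin{equation}\label{quad}
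\sqrt{2\,\lLR(a,b)}\ge\sqrt n\,\frac{b-a}{\sqrt b}.
\end{equation}

\noindent{\bf 2.} Since $L\ge1$,
\begin{equation}\label{pen}
\sqrt{2L(x/4)}\le\sqrt{2L(x)}+1 .
\end{equation}
Consequently, in each of the three scans, the penalty of an interval that
contains $c\ge1$ observations lies between $\sqrt{2L(c)}$ and
$\sqrt{2L(c)}+1$.

\medskip
\noindent{\bf 3.} We have $\log n\le m_{\lmax}<2\log n$ and
$\lmax\le\log_2n$. Put $\delta_\ell:=\sqrt{m_\ell}\,\ell^{4/5}/\log n$. Both
$\sqrt\ell/m_\ell$ and $\delta_\ell\sqrt\ell/m_\ell$ are $O((\log n)^{-1/5})$
uniformly in $\ell$. Hence the spacings of $\Japp$ and of $\Iapp$ both satisfy
\begin{equation}\label{fine}
d_\ell\le\frac{m_\ell}{5\sqrt\ell}.
\end{equation}
Further $\delta_\ell\ge1$, as one sees by distinguishing $m_\ell\ge\sqrt n$
from $\ell>\frac12\log_2n$. Level $\ell$ has $\asymp n/d_\ell$ left endpoints
and $\asymp m_\ell/d_\ell$ lengths, and every left endpoint $j\le n/2$ can be
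combined with every length. So for $\Iapp$
\begin{equation}\label{count}
d_\ell\asymp\delta_\ell,\qquad
\#\Iapp(\ell)\asymp\frac{n\log^2n}{\ell^{8/5}},\qquad
\#\Iapp\asymp n\log^2n .
\end{equation}

\noindent{\bf 4.} Under $H_0$ the order statistics have the joint law of
$(S_i/S_{n+1})_{i\le n}$, see Shorack and Wellner~(1986, Ch.~8). We therefore
take $X_{(i)}=S_i/S_{n+1}$ when working under $H_0$.

\begin{Lemma}\label{transfer}
Under $H_0$ there are random variables $0\le D_n=O_p(1)$ such that
\[
\lLR\Bigl(X_{(k)}-X_{(j)},\frac{k-j+1}n\Bigr)\le H_{jk}+D_n
\]
for all $1\le j<k\le n$ with $\log n\le k-j+1\le3n/4$.
\end{Lemma}

\begin{proof}
Write $m:=k-j$, $c:=m+1$, $s:=S_k-S_j$ and $S:=S_{n+1}$. Let
$h(x,y):=x\log(x/y)-x+y$, so that $0\le h(x,y)\le(x-y)^2/y$. We may assume
$s/S<c/n$, since otherwise the left side is zero. Then
\[
\lLR(s/S,c/n)=\bigl[h(c,s)-h(n,S)\bigr]+h(n-c,S-s).
\]
Kolmogorov's inequality gives $\max_{i\le n+1}|S_i-i|=O_p(\sqrt n)$. So
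$S-s=n-c+O_p(\sqrt n)$ uniformly in $(j,k)$. As $n-c\ge n/4$, the last term is
$O_p(1)$ uniformly in $(j,k)$.

If $s\ge c$, then $1\le s/c<S/n$, so
$h(c,s)=c\,h(1,s/c)\le n\,h(1,S/n)=h(n,S)$ and the bracket is at most zero. If
$s<c$, then with $\theta:=\log(c/s)>0$ the bracket is at most
\[
h(c,s)=\frac cm\log\Lambda_{jk}(\theta)+\frac{c-s}m
\le H_{jk}+\frac{H_{jk}}m+2 .
\]
Finally, $m\ge\log n-1$ implies $L(m)\le m$. Hence
$H_{jk}/m\le(1+R_n)^2$, which is $O_p(1)$ by Proposition~\ref{maximal}.
\end{proof}

\subsection{Proof of Theorem~\ref{null}}

Let $J$ be any interval containing $c\in[\log n,3n/4]$ observations, and let
$X_{(j)}$ and $X_{(k)}$ be the smallest and the largest of them. By
monotonicity, Lemma~\ref{transfer} and (\ref{pen}),
\[
T(J)\le T(J_{jk})\le\sqrt{2H_{jk}}+\sqrt{2D_n}\le\sqrt{2L(c)}+Q_n,
\]
where $Q_n:=1+\sqrt2R_n+\sqrt{2D_n}=O_p(1)$. Thus $P_n\le P_n^{all}\le Q_n$.

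The intervals of $P_n^0$ have lengths in $(\frac{\log n}n,\frac12]$. Those
with fewer than $\log n$ observations have $T=0$. By the Glivenko--Cantelli
theorem, with probability tending to one none of them contains more than
$3n/4$ observations, and then $P_n^0\le Q_n$. For the lower bounds note that
$T\ge0$ and that the penalties at level $2$ are $O_p(1)$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{alrnull}}

Lemma~\ref{transfer} and monotonicity give $A_n^{cond}\le e^{D_n}\tilde A_n$,
where $\tilde A_n$ is the average of $e^{H_{jk}}$ over $\Iapp$. Fix $\kappa>0$
and put $K:=(1+\kappa)^2$. Let $(j,k)\in\Iapp(\ell)$, $m:=k-j$ and $L:=L(m)$,
so that $L\le m$ and $L\le2\ell$. On the event $\{R_n\le\kappa\}$ we have
$H_{jk}\le KL$. If $H_{jk}>0$, then (\ref{peak}) gives $z+1\le4K\sqrt L$. So
in all cases
\[
e^{H_{jk}}1(R_n\le\kappa)
\le1+e\int_0^{4K\sqrt L}\Lambda_{jk}(u/\sqrt m)\,du .
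\]
The right side has mean $1+4eK\sqrt L\le12K\sqrt{2\ell}$. By (\ref{count}),
\[
\Ex\,\tilde A_n1(R_n\le\kappa)\le CK\sum_{\ell\ge2}\ell^{1/2-8/5}\le C'K
\]
with universal constants $C,C'$. Therefore
$\Pr(\tilde A_n>x)\le C'K/x+\Pr(R_n>\kappa)$, and Proposition~\ref{maximal}
shows that $\tilde A_n=O_p(1)$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{main}}

The critical values are bounded above by Theorem~\ref{null} and
Proposition~\ref{alrnull}. So it is enough to show that the statistics tend to
infinity in probability along every sequence of alternatives $F=F_{r,I}$ that
satisfies the assumptions. We begin with two observations.

\medskip
\noindent{\bf (a)} {\sl If $J=J_n$ is nonrandom and $\Delta(F,J)\to\infty$,
then $\Delta(F_n,J)\to\infty$ in probability.}

Indeed, $\mu:=nF(J)$ tends to infinity and $nF_0(J)\le\mu$. We have
$\Delta(G,J)=\phi(nG(J))$ for
$\phi(x):=\sqrt x-nF_0(J)/\sqrt x-\sqrt{2L(x)}$, and $0\le\phi'\le4/\sqrt\mu$
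on $[\mu/2,n]$. Chebyshev's inequality gives $nF_n(J)=\mu+O_p(\sqrt\mu)$, so
$\Delta(F_n,J)=\Delta(F,J)+O_p(1)$.

\medskip
\noindent{\bf (b)} {\sl If $J\subset I$ and $F(J)\ge1/16$, then
$\Delta(F,J)\ge b_n/4-3$.}

Indeed, $F$ has a constant density on $I$. So passing from $I$ to $J$
multiplies the first term of $\Delta$ by $\sqrt{F(J)/F(I)}\ge1/4$, while
$\sqrt{2\log(16e)}<3$.

\medskip
\noindent{\bf The statistic $P_n^0$.}
By (\ref{quad}) and the bound on the penalty, $P_n^0\ge\Delta(F_n,J)-1$ for
each of its intervals $J$. In view of (a) it suffices to find one of them with
$\Delta(F,J)\to\infty$. Put $a:=F_0(I)$ and $p:=F(I)$. If $a>1/2$, then
(\ref{fine}) shows that $I$ contains an interval $J^0_{jk}$ of level $2$, and
(b) applies to it.

If $2^{-\lmax}<a\le1/2$, take the level $\ell$ with $m_\ell<na\le2m_\ell$.
Choose a multiple $m\in(m_\ell,2m_\ell]$ of $d_\ell$ with $|m-na|\le d_\ell$.
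The left end of $nI$ lies in $[0,n-m+d_\ell]$, so it is within $2d_\ell$ of
some $j\in[1,n-m]$ with $j\equiv1\pmod{d_\ell}$. By (\ref{fine}),
$J:=J^0_{j,j+m}$ satisfies
\[
F_0(I\triangle J)\le5d_\ell/n\le\eta a,\qquad\text{where }
\eta:=\ell^{-1/2}\le2^{-1/2}.
\]
On $[0,1]$ we have $f\le p/a$ and, because $a\le1/2$, $|f-1|\le(p-a)/a$. Hence
\[
F(J)-F_0(J)\ge(1-\eta)(p-a),\qquad p/4\le(1-\eta)p\le F(J)\le(1+\eta)p .
\]
Now use (\ref{cond}), (\ref{pen}), the inequality
$(1-\eta)/\sqrt{1+\eta}\ge(1-\eta)^2$ and $L(np)\le L(na)\le2\ell$:
\[
\Delta(F,J)\ge(1-\eta)^2\bigl(\sqrt{2L(np)}+b_n\bigr)-\sqrt{2L(np)}-1
\ge\frac{b_n}{16}-5 .
\]

\medskip
\noindent{\bf The statistics $P_n$, $P_n^{all}$ and $A_n^{cond}$.}
We will use only that $F$ has a constant density on $I$ and that
$\Delta(F,I)\to\infty$. By (b) we may thus shrink $I$ so that $F(I)\le1/16$.
Let $N_0$ and $N$ be the numbers of observations to the left of $I$ and in
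$I$. By (a), $B:=\Delta(F_n,I)\to\infty$ in probability. So with probability
tending to one $B\ge4$ and $N\le n/10$. We condition on values of $(N_0,N)$
with these properties, and put
\[
L:=L(N),\qquad\rho:=\frac{nF_0(I)}N,\qquad w:=\frac N{5\sqrt L}.
\]
From $N\le n/10$ we get $L\le\log_2(n/N)$ and $3w\le N/2$. By the definition
of $B$ we have $\sqrt N(1-\rho)=\sqrt{2L}+B$. Hence $\rho<1$, and for real
$m\in[N-3w,N]$
\begin{equation}\label{signal}
\sqrt m\,(1-\rho)\ge\frac mN\bigl(\sqrt{2L}+B\bigr)\ge\sqrt{2L}+\frac B2-1 .
\end{equation}
It follows that $N-3w\ge2\log n$. For otherwise $N<4\log n$, so
$\sqrt{2L}\ge\sqrt{2\log n}-1$, and (\ref{signal}) fails at $m=N-3w$.

{\sl Choice of the pairs.} We have just seen that
$(N-3w,N-w]\subset(m_{\lmax},2m_2]$. The endpoints of this range differ by a
factor of at most two, so its interior contains at most one $m_\ell$. Thus one
of its halves, say $(x,x+w]$, lies in a single range $(m_\ell,2m_\ell]$. Then
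$N/4\le m_\ell<N$, which gives $L\le\ell\le2L$. By (\ref{fine}),
$d_\ell\le w$. For either of $\Japp$ and $\Iapp$, let $\mathcal A$ be the set
of pairs of level $\ell$ with
\[
N_0<j\le N_0+w\qquad\text{and}\qquad x<k-j\le x+w .
\]
The set $\mathcal A$ is determined by $(N_0,N)$, its pairs satisfy
$N_0<j<k\le N_0+N$, and
\begin{equation}\label{many}
\#\mathcal A\ge\lfloor w/d_\ell\rfloor^2\ge\frac{w^2}{4d_\ell^2}.
\end{equation}

{\sl The average over $\mathcal A$.} For $(j,k)\in\mathcal A$ and $m:=k-j$ put
\[
Y_{jk}:=\frac{m-n(X_{(k)}-X_{(j)})}{\sqrt m}.
\]
Conditionally on $(N_0,N)$, the observations in $I$ are i.i.d.\ uniform on
$I$. So $n(X_{(k)}-X_{(j)})$ is $\rho N$ times a beta$(m,N+1-m)$ variable, and
it has mean at most $\rho m$ and variance at most $m$. By (\ref{signal}), each
$Y_{jk}$ has conditional mean at least $\sqrt{2L}+B/2-1$ and conditional
variance at most one. By the Cauchy--Schwarz inequality the same bounds hold
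for the average $\bar Y$ of the $Y_{jk}$ over $\mathcal A$. Chebyshev's
inequality now gives
\[
\Gamma:=\bar Y-\sqrt{2L}\to\infty\quad\text{in probability.}
\]

{\sl Conclusion.} By (\ref{quad}) and monotonicity,
\[
T(J_{jk})\ge\sqrt{2\,\lLR\bigl(X_{(k)}-X_{(j)},m/n\bigr)}\ge Y_{jk}^+ .
\]
For $\Japp$, the set $\mathcal A$ is nonempty, and by (\ref{pen}) its pairs
have penalty at most $\sqrt{2L}+2$. A maximum is at least an average, so
\[
P_n^{all}\ge P_n\ge\Gamma-2 .
\]
For $\Iapp$, (\ref{count}) and (\ref{many}) give
$\#\mathcal A/\#\Iapp\ge c_0(N/n)L^{-13/5}$ with a universal $c_0>0$. Apply
Jensen's inequality to the convex function $y\mapsto\exp\{(y^+)^2/2\}$. When
$\Gamma\ge3$ this yields
\[
A_n^{cond}\ge\frac{\#\mathcal A}{\#\Iapp}\,e^{\bar Y^2/2}
\ge c_0\,\frac Nn\,L^{-13/5}\,e^{L+\Gamma\sqrt{2L}}
\ge c_0\,e^{\Gamma-3},
\]
where the last step uses $(N/n)e^L=e$, $\log L\le\sqrt L$ and $L\ge1$. Hence
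all three statistics tend to infinity in probability. \hfill$\Box$

\subsection*{References}

\begin{description}
\item[]{\sc Baron, M. and Malov, S.V.} (2021). Detection and estimation of
multiple transient changes. arXiv:2112.06308.
\item[]{\sc Baron, M. and Malov, S.V.} (2025). Practical properties of the
CUSUM process. arXiv:2502.09185.
\item[]{\sc Cairoli, R.} (1970). Une in\'egalit\'e pour martingales \`a indices
multiples et ses applications. {\sl S\'eminaire de Probabilit\'es IV}, Lecture
Notes in Math.\ \textbf{124}, 1--27.
\item[]{\sc Chan, H.P. and Walther, G.} (2013). Detection with the scan and the
average likelihood ratio. {\sl Statistica Sinica} \textbf{23}, 409--428.
\item[]{\sc Doob, J.L.} (1953). {\sl Stochastic Processes.} Wiley, New York.
\item[]{\sc D\"umbgen, L. and Spokoiny, V.G.} (2001). Multiscale testing of
qualitative hypotheses. {\sl Ann.\ Statist.} \textbf{29}, 124--152.
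\item[]{\sc Frick, K., Munk, A. and Sieling, H.} (2014). Multiscale change
point inference. {\sl J.\ R.\ Stat.\ Soc.\ B} \textbf{76}, 495--580.
\item[]{\sc K\"onig, C., Munk, A. and Werner, F.} (2020). Multidimensional
multiscale scanning in exponential families: limit theory and statistical
consequences. {\sl Ann.\ Statist.} \textbf{48}, 655--678.
\item[]{\sc Li, H., Munk, A., Sieling, H. and Walther, G.} (2020). The
essential histogram. {\sl Biometrika} \textbf{107}, 347--364.
\item[]{\sc Loader, C.R.} (1991). Large-deviation approximations to the
distribution of scan statistics. {\sl Adv.\ Appl.\ Prob.} \textbf{23},
751--771.
\item[]{\sc Rivera, C. and Walther, G.} (2013). Optimal detection of a jump in
the intensity of a Poisson process or in a density with likelihood ratio
statistics. {\sl Scand.\ J.\ Statist.} \textbf{40}, 752--769. arXiv:1211.2859.
\item[]{\sc Robbins, H. and Siegmund, D.} (1970). Boundary crossing
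probabilities for the Wiener process and sample sums. {\sl Ann.\ Math.\
Statist.} \textbf{41}, 1410--1429.
\item[]{\sc Shorack, G.R. and Wellner, J.A.} (1986). {\sl Empirical Processes
with Applications to Statistics.} Wiley, New York.
\item[]{\sc Walther, G. and Perry, A.} (2022). Calibrating the scan statistic:
finite sample performance versus asymptotics. {\sl J.\ R.\ Stat.\ Soc.\ B}
\textbf{84}, 1608--1639.
\end{description}

\end{document}
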